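# A short proof of the asymptotic optimality of the myopic gain-per-cost rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian adaptive estimation with random costs of observation. Kujala (2008) showed that maximizing the expected gain divided by the expected cost on each trial is asymptotically optimal, provided that the maximum is a positive constant, the conditional variances are bounded, and the total cost of $t$ trials grows at least like $t^\rho$ for some $\rho>1/2$. We derive this theorem from a single inequality for the squared positive part of the net gain. The proof needs no lemma on variances of sums and no auxiliary sequence of adjusted gains, and the myopic case follows from the general one by a change of sign. With a short stopping argument, the same inequality gives almost sure convergence under the same assumptions, without the martingale convergence theorem.

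**Contents**

1 Introduction
2 Examples
3 Asymptotic optimality
A Technicalities

## 1 Introduction

An unobservable variable $\Theta$ is to be estimated from outcomes $Y_{X_1},Y_{X_2},\dots$, where the observable variables $Y_x$ are independent given $\Theta$. A *strategy* selects each placement $X_t\in\mathsf X_t$ from the earlier outcomes $\mathbf y$. Trial $t$ changes the utility of the posterior distribution by an amount $G_t$, the *gain*, and incurs a *cost* $C_t\ge 0$. Given the outcome of its own trial, a cost is independent of $\Theta$ and of the other trials. We write

$$B_t:=C_1+\dots+C_t,\qquad R_t:=\frac{G_1+\dots+G_t}{B_t}$$

and ask how large $R_t$ can be made in the long run.

The remainder of this section gives the assumptions and reviews earlier work. Section 2 contains two examples, which explain the method and the assumptions but are not used in the proofs. Section 3 contains the theorems and their proofs. An appendix records the conventions on conditioning and integrability.

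### 1.1 The myopic strategy

We assume that there is a constant $\alpha>0$ such that

$$\max_{x\in\mathsf X_t}\frac{\mathrm E(G_t\mid \mathbf y,\ X_t=x)}{\mathrm E(C_t\mid \mathbf y,\ X_t=x)}=\alpha \tag{1}$$

for all $t$ and $\mathbf y$. A strategy is *myopic* if it always selects a maximizer of (1).

Let $\mathrm E_{t-1}$ and $\mathrm{Var}_{t-1}$ denote the mean and variance given the outcomes and costs of the first $t-1$ trials. The strategy under consideration, myopic or not, is required to satisfy

$$\mathrm{Var}_{t-1}(G_t)\le\sigma^2,\qquad \mathrm{Var}_{t-1}(C_t)\le\sigma^2\qquad\text{for all } t \tag{2}$$

with some constant $\sigma<\infty$, and

$$\liminf_{t\to\infty}\frac{B_t}{t^\rho}>0\quad\text{almost surely} \tag{3}$$

with some constant $\rho>1/2$.

### 1.2 Earlier proofs

Theorem 3.2 of Kujala (2008) states that $R_t$ then tends to $\alpha$ in probability for the myopic strategy, and that no other strategy does asymptotically better. There the variance bounds are assumed for all placements, which implies (2) for every strategy.

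That proof has three stages. A lemma bounds the variance of a dependent sum by estimating the individual variances and showing that the covariances vanish. This settles the myopic case. For any other strategy, the gains are raised until the lemma applies, and the argument is run again.

The journal version (Kujala, 2010), which we quote from its restatement in Kujala (2016, Theorem 1.1), has almost sure conclusions and replaces (3) with

$$\mathrm E_{t-1}(C_t)\ge c\quad\text{for all } t \tag{4}$$

for some constant $c>0$. The textbook route to such a statement is to subtract the accumulated conditional means and apply the strong law for martingales. That law is usually derived from the martingale convergence theorem and Kronecker's lemma.

### 1.3 Squared distance to a target

Our method is borrowed from Blackwell (1956), who controls the squared distance of an average payoff from a target set one step at a time. For a half-line or an orthant, this amounts to squaring positive parts, as in Hart and Mas-Colell (2000). Perchet (2013, Secs. 1.1.1 and 1.3.6) surveys the method, its almost sure form due to Mertens, Sorin and Zamir, and its relation to the law of large numbers.

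The usual recursion has a second moment of the payoff as its error term. As (2) bounds only variances, we discard the conditional mean before squaring. The stopping argument in Sec. 3.2 is the classical one behind the inequalities of Kolmogorov, Hájek and Rényi (1955), and Chow (1960). We claim no novelty for these devices. Our contribution is to use them to shorten the proof of Kujala's theorem, and none of the cited results is assumed below.

## 2 Examples

Define the *net gain* by $S_0:=0$ and

$$S_t:=Z_1+\dots+Z_t,\qquad Z_t:=G_t-\alpha C_t,$$

so that $R_t-\alpha=S_t/B_t$ whenever $B_t>0$. We write $s^+:=\max\{s,0\}$.

### 2.1 Why the positive part

**Example 2.1.** Let $\Theta$ be uniform on $[0,1]$ and let $Y_x$ indicate whether $\Theta\le x$. Each trial costs one unit, and the utility is the negative entropy in bits. Bisecting the posterior interval gains exactly one bit, and no placement gains more on average, so $\alpha=1$.

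Consider the strategy that first bisects, and then either bisects forever or repeats the useless placement $x=1$ forever, according to the first outcome. All the conditional variances in (2) vanish. Yet $S_t$ equals $0$ or $-(t-1)$ with equal probability, so $\mathrm{Var}(S_t)=(t-1)^2/4$.

Thus the variance of $S_t$ can be too large to be useful, which is why a proof based on variances must first alter the gains. The positive part ignores the losses of a bad strategy and can be estimated directly.

### 2.2 Slowly growing costs

**Example 2.2.** Let $\Theta$ consist of independent uniform signs $\Theta_{t,j}$, where $t\ge1$ and $j\in\{0,1\}$. On trial $t$, one may reveal $\Theta_{t,1}$ at cost $1$ or $\Theta_{t,0}$ at cost $\sqrt t-\sqrt{t-1}$. The utility of a posterior is the sum of $j+\theta_{t,j}$ over the coordinates that it determines. Then (1) and (2) hold with $\alpha=\sigma=1$, and the myopic strategy always takes $j=1$.

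The strategy that always takes $j=0$ has $B_t=\sqrt t$ and $R_t=(\Theta_{1,0}+\dots+\Theta_{t,0})/\sqrt t$. By the central limit theorem, $\Pr\{R_t>\alpha+\epsilon\}$ has a positive limit. Hence the growth condition cannot be dropped for the competing strategies (the original proof uses it for them too), and $\rho=1/2$ would not suffice.

## 3 Asymptotic optimality

### 3.1 The main theorem

**Theorem 3.1** (Kujala, 2008, Theorem 3.2)**.** *Assume (1). For every strategy satisfying (2) and (3), and every $\epsilon>0$,*

$$\lim_{t\to\infty}\Pr\{R_t\le\alpha+\epsilon\}=1.$$

*If the strategy is also myopic, then $R_t\to\alpha$ in probability (equivalently, in distribution).*

*Proof.* By (1) and (2),

$$m_t:=\mathrm E_{t-1}(Z_t)\le0,\qquad \mathrm{Var}_{t-1}(Z_t)\le v:=(1+\alpha)^2\sigma^2 .$$

Hence $S_t\le S_{t-1}^++(Z_t-m_t)$, where the last term has conditional mean zero. As $a\le b$ implies $(a^+)^2\le b^2$, we obtain

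$$\mathrm E_{t-1}\big[(S_t^+)^2\big]\le \mathrm E_{t-1}\big[(S_{t-1}^++Z_t-m_t)^2\big]\le (S_{t-1}^+)^2+v, \tag{5}$$

and so $\mathrm E[(S_t^+)^2]\le vt$.

Fix $r\in(1/2,\rho)$. If $R_t>\alpha+\epsilon$, then either $B_t<t^r$ or $S_t>\epsilon t^r$. Markov's inequality and (3) therefore give

$$\Pr\{R_t>\alpha+\epsilon\}\le\Pr\{B_t<t^r\}+\frac{vt}{\epsilon^2t^{2r}}\to0 .$$

For a myopic strategy $m_t=0$, so we may replace $Z_t$ by $-Z_t$, which gives the same bound for $\Pr\{R_t<\alpha-\epsilon\}$. □

### 3.2 Almost sure convergence

The proof of the original theorem is now complete. Inequality (5) also yields the following stronger form, which contains the journal version.

**Theorem 3.2.** *Assume (1). For every strategy satisfying (2) and at least one of (3) and (4),*

$$\limsup_{t\to\infty}R_t\le\alpha\quad\text{almost surely.}$$

*If the strategy is also myopic, then $R_t\to\alpha$ almost surely.*

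*Proof.* Fix $r>1/2$, and let $Q_0:=0$ and $Q_t:=(S_t^+/t^r)^2$. Dividing (5) by $t^{2r}$ gives

$$\mathrm E_{t-1}(Q_t)\le Q_{t-1}+vt^{-2r}.$$

For $\lambda>0$, let $\tau\le\infty$ be the first $t$ with $Q_t>\lambda$. The stopped sequence $Q_{\min\{t,\tau\}}$ satisfies the same inequality, because the event $\{\tau<t\}$ is known after $t-1$ trials and on this event the sequence does not move. Thus

$$\lambda\Pr\{\tau\le t\}\le \mathrm E\big(Q_{\min\{t,\tau\}}\big)\le v\sum_{k=1}^\infty k^{-2r}<\infty .$$

Letting $t\to\infty$ and then $\lambda\to\infty$, we obtain

$$\sup_{t\ge1}\frac{S_t^+}{t^r}<\infty\quad\text{almost surely.} \tag{6}$$

This used only that the increments of $S_t$ have nonpositive conditional means and bounded conditional variances.

Under (3), choose $r<\rho$. Then (6) gives $(R_t-\alpha)^+=S_t^+/B_t\to0$ almost surely. For a myopic strategy, (6) also applies to the increments $-Z_t$ and gives $(\alpha-R_t)^+\to0$.

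Under (4), apply (6) to the increments $c-C_t$ with $r=3/4$. This gives $(ct-B_t)^+=O(t^{3/4})$ almost surely, so (3) holds with $\rho=1$ and the previous case applies. □

**Remark 3.1.** Under the assumptions of Theorem 3.2, the first trial $T_b$ on which the total cost exceeds a budget $b$ is almost surely finite, and $T_b\to\infty$ as $b\to\infty$. Both conclusions therefore also hold for $R_{T_b}$, the gain per unit cost of an experiment that is stopped by its budget.

### 3.3 Discussion

The shortest earlier proof of Theorem 3.1 known to us is the original one in martingale language. One builds a centered process that dominates $S_t$, proves that its increments are orthogonal, adds up their variances, applies Chebyshev's inequality, and transfers the result back to $S_t$. That proof is already elementary, and the saving here is that (5) replaces all of it except the tail bound. No second process is constructed, no products of increments from different trials are estimated, and the general strategy is treated directly.

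For the almost sure statement, it is enough to prove boundedness at a smaller exponent $r<\rho$. This is why neither the martingale convergence theorem nor Kronecker's lemma is needed.

## A Technicalities

### A.1 Conditioning

The moments in (1) are conditioned on past outcomes, whereas $\mathrm E_{t-1}$ is also conditioned on past costs, so that $S_{t-1}$ is known. In the present model the two agree. Indeed, the joint law of $\Theta$ and the first $t$ trials is

$$P(d\theta)\prod_{k=1}^t P(dy_{x_k}\mid\theta)\,P(dc_k\mid y_{x_k}),$$

where each $x_k$ is determined by the earlier outcomes. The cost factors do not involve $\theta$, so past costs affect neither the posterior nor the conditional law of the next outcome and cost. As $G_t$ is a function of $\mathbf y$ and $Y_{X_t}$, the law of $(G_t,C_t)$ given the whole past is its law given $\mathbf y$ and $X_t$. Multiplying (1) by the expected cost then gives $m_t\le0$, with equality at a maximizer.

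The proofs also cover strategies that are randomized or that consult past costs, if $X_t$ is included in the conditioning of $\mathrm E_{t-1}$ and $\mathrm{Var}_{t-1}$. The additional factors for the placements do not involve $\theta$ either.

### A.2 Integrability and zero costs

Conditional moments are those of the conditional law just described. The conditional means are finite, as (2) presupposes, but they need not be bounded or integrable. Every unconditional expectation in Section 3 is that of a nonnegative variable, so iterating expectations requires no further assumption.

On the event $B_t=0$, the ratio $R_t$ may be given any value. In the proof of Theorem 3.1, this event is contained in $\{B_t<t^r\}$, whose probability tends to zero because (3) implies $B_t/t^r\to\infty$ almost surely. In Theorem 3.2, it almost surely occurs for only finitely many $t$.
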